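\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{setting}[theorem]{Setting}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short convergence proof for stochastic gradient descent\\
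in the training of deep ReLU networks\\
with constant target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hutzenthaler, Jentzen, Pohl, Riekert, and Scarpa proved that stochastic gradient descent (SGD) with small, non-summable learning rates drives the risk of a deep neural network with rectified linear unit (ReLU) activation to zero if the target function is constant. In this work we give a short, self-contained proof of their theorem. Once the activation pattern is frozen, the output of the network is a linear function of any one weight matrix taken together with the biases of the same and all later layers. On each of these overlapping blocks of parameters an SGD step is therefore a linear least squares step, and the main estimate follows by expanding a square. No formula for the backpropagated gradient is needed. The proof also allows larger learning rates, under a condition in which the widths of the hidden layers do not appear.
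\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Stochastic gradient descent (SGD) is the basic method for training deep artificial neural networks (ANNs). For the rectified linear unit (ReLU) activation the risk is in general neither convex nor differentiable, and its convergence to zero along SGD is known only under additional hypotheses.

For results in the \emph{overparametrized regime} we refer, for example, to \cite{ALS}, and for \emph{non-convergence results} to \cite{DHJ}. This article is about \emph{constant target functions}. For ANNs with one hidden layer, convergence of the risk to zero was proved in \cite{CJRR} for gradient descent and in \cite{JR} for SGD. Hutzenthaler, Jentzen, Pohl, Riekert, and Scarpa \cite{HJPRS} proved it for SGD and ANNs of arbitrary depth, and theirs is the only proof for deep ANNs that we know of. Our purpose is to give a simpler one. We state their result in Theorem~\ref{thm:main} below, after introducing the objects which appear in it.

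The \emph{architecture} is given by $L\in\N$ and the layer dimensions $\ell_0,\dots,\ell_L\in\N$. Let $\fd=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$. A parameter vector $\theta\in\R^{\fd}$ lists the entries of the weight matrices $\fw^{k,\theta}\in\R^{\ell_k\times\ell_{k-1}}$ and the bias vectors $\fb^{k,\theta}\in\R^{\ell_k}$, $k\in\{1,\dots,L\}$, and we put $\cA_k^\theta(y)=\fw^{k,\theta}y+\fb^{k,\theta}$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the Frobenius norm of a weight matrix.

The \emph{ReLU activation} is $\sR_\infty(y)=\max\{y,0\}$. As in \cite{HJPRS}, gradients are defined through smooth approximations of it. Let $0<\alpha<\beta<\infty$ and let $\sR_r\in C^1(\R,\R)$, $r\in[1,\infty)$, satisfy
\begin{equation}
\label{eq:R}
  \sR_r(y)=0\quad\text{for }y\le\alpha/r
  \qquad\text{and}\qquad
  \sR_r(y)=y\quad\text{for }y\ge\beta/r.
\end{equation}
These functions act on vectors componentwise. For $r\in[1,\infty]$, $x\in\R^{\ell_0}$, and $1\le k<L$ the \emph{realization functions} are defined by
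\begin{equation}
\label{eq:N}
  \cN_r^{1,\theta}(x)=\cA_1^\theta(x)
  \qquad\text{and}\qquad
  \cN_r^{k+1,\theta}(x)=\cA_{k+1}^\theta\bigl(\sR_{r^{1/k}}(\cN_r^{k,\theta}(x))\bigr).
\end{equation}

The \emph{input data} are i.i.d.\ random variables $X^{n,m}\colon\Omega\to[a,b]^{\ell_0}$, $n,m\in\N_0$, on a probability space $(\Omega,\mathcal F,\P)$. Here $a<b$ are real numbers, and we put $\ba=\max\{|a|,|b|,1\}$. The \emph{target function} is a constant $\xi\in\R^{\ell_L}$ and the \emph{mini-batch sizes} are $M_n\in\N$, $n\in\N_0$. The \emph{risk} and the (random) \emph{empirical risks} are
\begin{equation}
\label{eq:risk}
  \cL(\theta)=\E\bigl[\norm{\cN_\infty^{L,\theta}(X^{0,0})-\xi}^2\bigr]
  \qquad\text{and}\qquad
  \fL_r^n(\theta)=\frac1{M_n}\sum_{m=1}^{M_n}\norm{\cN_r^{L,\theta}(X^{n,m})-\xi}^2 .
\end{equation}
Finally, let $\gamma_n\in[0,\infty)$, $n\in\N_0$, be the \emph{learning rates}. The \emph{SGD process} starts from a random variable $\Theta_0\colon\Omega\to\R^{\fd}$ which is independent of $(X^{n,m})_{n,m\in\N_0}$, and it satisfies
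\begin{equation}
\label{eq:SGD}
  \Theta_{n+1}=\Theta_n-\gamma_n\fG^n(\Theta_n),
  \qquad\text{where}\qquad
  \fG^n(\theta)=\lim_{r\to\infty}(\nabla\fL_r^n)(\theta).
\end{equation}
That this limit always exists is part of what we prove.

\begin{theorem}[{\cite[Theorem 1.1]{HJPRS}}]
\label{thm:main}
In the situation of \eqref{eq:R}--\eqref{eq:SGD} assume that $\sum_{n=0}^\infty\gamma_n=\infty$ and that for all $n\in\N_0$ we have almost surely
\begin{equation}
\label{eq:small}
  \bigl(4L\fd\max\{\ba,\norm{\xi}\}\bigr)^{2L}\gamma_n\le(\norm{\Theta_0}+1)^{-2L}.
\end{equation}
Then
\begin{enumerate}[(i)]
\item there exists $\mathfrak C\in\R$ such that $\P(\sup_{n\in\N_0}\norm{\Theta_n}\le\mathfrak C)=1$,
\item it holds that $\P(\lim_{n\to\infty}\cL(\Theta_n)=0)=1$, and
\item it holds that $\lim_{n\to\infty}\E[\cL(\Theta_n)]=0$.
\end{enumerate}
\end{theorem}

The statement in \cite{HJPRS} takes $\alpha=\frac12$ and $\beta=1$ and imposes bounds on $\sR_r$ and $\sR_r'$ which we do not need. We deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:sgd} below, which has a weaker condition on the learning rates. Let $\theta^\xi\in\R^{\fd}$ be the vector whose last bias is $\xi$ and whose other entries vanish. If $R\ge1$ is an almost sure bound for $\norm{\Theta_0-\theta^\xi}$, then Theorem~\ref{thm:sgd} replaces \eqref{eq:small} by
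\begin{equation}
  \sup\nolimits_{n\in\N_0}\gamma_n<\bigl(L+\ba\sqrt{\ell_0}\bigr)^{-2}R^{2-2L}.
\end{equation}
This also covers the more general result \cite[Theorem 5.11]{HJPRS}; see Corollary~\ref{cor:sgd} and the comments after it.

The idea of the proof is as follows. A translation by $\theta^\xi$ reduces the problem to $\xi=0$. Fix an input and freeze the activation pattern of the ANN. For every $k\in\{1,\dots,L\}$ the output is then a \emph{linear} function $u\mapsto Ju$ of the block of parameters
\begin{equation}
\label{eq:block}
  u=(\fw^{k,\theta},\fb^{k,\theta},\fb^{k+1,\theta},\dots,\fb^{L,\theta}),
\end{equation}
the other parameters being held fixed. A gradient step in all parameters thus changes this block to $u-2\gamma J^*Ju$. This is the least mean squares update of Widrow and Hoff \cite{WH} with target zero. For small $\gamma$ it decreases $\norm{u}^2$ by at least a multiple of $\gamma$ times the loss $\norm{Ju}^2$. Since the $L$ blocks cover all parameters, the process stays bounded and the losses, weighted by the learning rates, are summable.

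We next explain what this saves. The proof in \cite{HJPRS} establishes convergence rates for the smoothed ANNs (Proposition~2.5 there) and represents the gradient by sums over paths through the ANN (Lemma~2.6 and Theorem~2.9). Two separate calculations with these sums give a growth bound for the gradient (Theorem~2.11) and an identity (Proposition~3.2) for the Lyapunov function
\begin{equation}
\label{eq:V}
  V(\theta)=\sum_{k=1}^L\bigl(\norm{\fw^{k,\theta}}^2+k\norm{\fb^{k,\theta}}^2\bigr)-2L\langle\xi,\fb^{L,\theta}\rangle .
\end{equation}
Our proof has no approximation rates and no path sums. Both calculations are replaced by the formula $\nabla\norm{Ju}^2=2J^*Ju$, which is the only derivative that we compute. Nor does $V$ have to be guessed: up to a constant it turns out to be the sum of the $L$ squared block norms, and each of these decreases on its own (see \eqref{eq:descent} and \eqref{eq:Vblocks}).

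Several ingredients come from earlier work. The plan of passing from a decreasing quadratic quantity to summability of the risks, and from there to convergence, is that of \cite{CJRR,JR,HJPRS}. The scalar product of the block \eqref{eq:block} with the gradient is evaluated, by induction over path sums, within the proof of \cite[Proposition~3.2]{HJPRS}. Identities of that kind reflect the scaling symmetries of ReLU ANNs studied in \cite{DHL,GU,KYMG}. Freezing the activation pattern is a familiar device; see, for example, \cite{FMS,HS,LAC}. Lemma~\ref{lem:frozen} is close to \cite{DDJW}, where generalized gradients are characterized through approximations of the activation which are eventually exact at every point. The fact about real sequences which ends our proof is known as well (see \cite{AIS}). We prove it by the standard device of passing to squares, in place of the crossing argument in \cite{HJPRS}. The contribution of this article is the reduction to linear least squares on the blocks \eqref{eq:block}.

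Two sections follow. Section~\ref{sec:ann} is deterministic and treats one gradient step for one input. Section~\ref{sec:sgd} applies the result to the SGD process and proves Theorem~\ref{thm:main}. No result from the cited literature is used in the proofs.

\section{Properties of deep artificial neural networks (ANNs) with frozen activation patterns}
\label{sec:ann}

The goal of this section is the one-step estimate for the target zero in Proposition~\ref{prop:step}. Its proof uses Lemma~\ref{lem:frozen}, which replaces the smoothed ANNs by an ANN with frozen activation pattern, and Lemma~\ref{lem:linear}, which shows that the latter is linear on each block.

\subsection{Mathematical framework for frozen ANNs and blocks of parameters}

\begin{setting}
\label{setting}
Consider the objects in \eqref{eq:R}--\eqref{eq:SGD} and the vector $\theta^\xi$ from Section~\ref{sec:intro}. For $k\in\{1,\dots,L\}$ let $U_k\subseteq\R^{\fd}$ be the subspace of vectors which vanish outside the block \eqref{eq:block}, and let $P_k$ be the orthogonal projection onto $U_k$. For $R\in[1,\infty)$ let
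\begin{equation}
  K_R=\bigl\{\theta\in\R^{\fd}\colon\max\nolimits_{1\le k\le L}\norm{P_k\theta}\le R\bigr\}
  \qquad\text{and}\qquad
  \kappa_R=\bigl(L+\ba\sqrt{\ell_0}\bigr)R^{L-1}.
\end{equation}
Given $\theta\in\R^{\fd}$ and $x\in[a,b]^{\ell_0}$, let $D_k$, $1\le k<L$, be the diagonal matrix whose $i$-th diagonal entry is $1$ if the $i$-th component of $\cN_\infty^{k,\theta}(x)$ is strictly positive, and $0$ otherwise. Define polynomial maps $F_k=F_k^{\theta,x}\colon\R^{\fd}\to\R^{\ell_k}$ by
\begin{equation}
\label{eq:F}
  F_1(\vartheta)=\cA_1^\vartheta(x)
  \qquad\text{and}\qquad
  F_{k+1}(\vartheta)=\cA_{k+1}^\vartheta\bigl(D_kF_k(\vartheta)\bigr),
\end{equation}
and let $g(\theta,x)$ be the gradient of $\vartheta\mapsto\norm{F_L^{\theta,x}(\vartheta)}^2$ at $\vartheta=\theta$.
\end{setting}

Every weight matrix and every bias vector belongs to at least one block. Hence each of them has norm at most $R$ if $\theta\in K_R$, and for all $\theta\in\R^{\fd}$ we have
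\begin{equation}
\label{eq:cover}
  \norm{\theta}^2\le\sum_{k=1}^L\norm{P_k\theta}^2.
\end{equation}

\subsection{Generalized gradients as gradients of frozen ANNs}

\begin{lemma}
\label{lem:frozen}
Assume Setting~\ref{setting} and let $\theta\in\R^{\fd}$, $x\in[a,b]^{\ell_0}$. Then
\begin{enumerate}[(i)]
\item it holds that $F_L(\theta)=\cN_\infty^{L,\theta}(x)$ and
\item it holds for all sufficiently large $r\in[1,\infty)$ that $\nabla_\theta\norm{\cN_r^{L,\theta}(x)}^2=g(\theta,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
By the choice of $D_k$ we have $\sR_\infty(\cN_\infty^{k,\theta}(x))=D_k\cN_\infty^{k,\theta}(x)$. Comparing \eqref{eq:N} with \eqref{eq:F} gives item~(i).

Let $r$ be so large that, for every $k<L$, the strictly positive components of $F_k(\theta)$ are greater than $\beta r^{-1/k}$. The other components are less than $\alpha r^{-1/k}$, because $\alpha>0$. By continuity, these finitely many strict inequalities hold for the same components of $F_k(\vartheta)$ when $\vartheta$ lies in a neighborhood of $\theta$, which may depend on $r$. For such $\vartheta$, \eqref{eq:R} gives $\sR_{r^{1/k}}(F_k(\vartheta))=D_kF_k(\vartheta)$. Comparing \eqref{eq:N} with \eqref{eq:F} again, we obtain $\cN_r^{L,\vartheta}(x)=F_L(\vartheta)$ throughout this neighborhood. Item~(ii) follows.
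\end{proof}

\subsection{Linearity of frozen ANNs on blocks of parameters}

\begin{lemma}
\label{lem:linear}
Assume Setting~\ref{setting} and let $R\in[1,\infty)$, $\theta\in K_R$, $x\in[a,b]^{\ell_0}$, $k\in\{1,\dots,L\}$. Then the map
\begin{equation}
  J\colon U_k\to\R^{\ell_L},\qquad u\mapsto F_L(\theta-P_k\theta+u),
\end{equation}
is linear, and its operator norm is at most $\kappa_R$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The vector $\vartheta=\theta-P_k\theta+u$ takes its $k$-th block from $u$ and its other entries from $\theta$. The argument $h$ of $\cA_k^\vartheta$ in \eqref{eq:F} involves only $x$ and the layers before the $k$-th, so it does not depend on $u$. Thus
\begin{equation}
  F_k(\vartheta)=\fw^{k,u}h+\fb^{k,u}
  \qquad\text{and}\qquad
  F_{j+1}(\vartheta)=\fw^{j+1,\theta}D_jF_j(\vartheta)+\fb^{j+1,u}
  \quad\text{for }k\le j<L.
\end{equation}
This shows that $F_k(\vartheta),\dots,F_L(\vartheta)$ are linear in $u$.

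Now let $\norm{u}=R$. Then all weight matrices and bias vectors of $\vartheta$ have norm at most $R$. Therefore $\norm{F_1(\vartheta)}\le R\norm{x}+R$ and $\norm{F_{j+1}(\vartheta)}\le R\norm{F_j(\vartheta)}+R$ for $1\le j<L$. Since $R\ge1$ and $\norm{x}\le\ba\sqrt{\ell_0}$, we conclude that $\norm{Ju}\le R^L(\norm{x}+L)\le\kappa_R\norm{u}$.
\end{proof}

\subsection{Upper estimates for one gradient step}

\begin{prop}
\label{prop:step}
Assume Setting~\ref{setting} and let $R\in[1,\infty)$, $\theta\in K_R$, $x\in[a,b]^{\ell_0}$, $k\in\{1,\dots,L\}$, $\gamma\in[0,\infty)$. Then $\norm{P_kg(\theta,x)}\le2\kappa_R^2R$ and
\begin{equation}
\label{eq:step}
  \norm{P_k(\theta-\gamma g(\theta,x))}^2
  \le\norm{P_k\theta}^2-4\gamma(1-\gamma\kappa_R^2)\norm{\cN_\infty^{L,\theta}(x)}^2.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $J$ be the linear map from Lemma~\ref{lem:linear}, let $J^*$ be its adjoint, and let $u=P_k\theta$. The vector $P_kg(\theta,x)$ consists of the partial derivatives of $\norm{F_L}^2$ at $\theta$ with respect to the $k$-th block. It is thus the gradient of $U_k\ni v\mapsto\norm{Jv}^2$ at $u$, that is,
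\begin{equation}
  P_kg(\theta,x)=2J^*Ju.
\end{equation}
As $J$ and $J^*$ have operator norm at most $\kappa_R$, this gives the first claim and
\begin{equation}
  \norm{u-2\gamma J^*Ju}^2
  =\norm{u}^2-4\gamma\norm{Ju}^2+4\gamma^2\norm{J^*Ju}^2
  \le\norm{u}^2-4\gamma(1-\gamma\kappa_R^2)\norm{Ju}^2.
\end{equation}
This is \eqref{eq:step}, because $Ju=F_L(\theta)=\cN_\infty^{L,\theta}(x)$ by Lemma~\ref{lem:frozen}.
\end{proof}

\section{Convergence of stochastic gradient descent (SGD) processes for deep ANNs}
\label{sec:sgd}

In this section we prove the convergence result, Theorem~\ref{thm:sgd}, by averaging \eqref{eq:step} over each mini-batch and summing over time. In Corollary~\ref{cor:sgd} we then check that the conditions on the learning rates in \cite{HJPRS} imply ours. Theorem~\ref{thm:main} is case~(a) of that corollary.

\subsection{Boundedness of SGD processes and convergence of their risks}

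\begin{theorem}
\label{thm:sgd}
Assume Setting~\ref{setting}, assume $\sum_{n=0}^\infty\gamma_n=\infty$, and let $R\in[1,\infty)$, $\delta\in(0,1)$ satisfy
\begin{equation}
  \P\bigl(\norm{\Theta_0-\theta^\xi}\le R\bigr)=1
  \qquad\text{and}\qquad
  \sup\nolimits_{n\in\N_0}\gamma_n\kappa_R^2\le\delta.
\end{equation}
Then
\begin{enumerate}[(i)]
\item it holds that $\P(\sup_{n\in\N_0}\norm{\Theta_n-\theta^\xi}\le\sqrt L\,R)=1$,
\item it holds that $\P(\lim_{n\to\infty}\cL(\Theta_n)=0)=1$, and
\item it holds that $\lim_{n\to\infty}\E[\cL(\Theta_n)]=0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
For all $r\in[1,\infty]$ we have $\cN_r^{L,\theta}(x)-\xi=\cN_r^{L,\theta-\theta^\xi}(x)$. Replacing $\Theta_n$ by $\Theta_n-\theta^\xi$, we may therefore assume that $\xi=0$ and $\theta^\xi=0$.

\emph{Boundedness.} By Lemma~\ref{lem:frozen} the limit in \eqref{eq:SGD} always exists, and
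\begin{equation}
\label{eq:average}
  \Theta_{n+1}=\frac1{M_n}\sum_{m=1}^{M_n}\bigl(\Theta_n-\gamma_ng(\Theta_n,X^{n,m})\bigr).
\end{equation}
If $\Theta_n\in K_R$, then Proposition~\ref{prop:step} and the convexity of $\norm{\cdot}^2$ give for every $k\in\{1,\dots,L\}$ that
\begin{equation}
\label{eq:descent}
  \norm{P_k\Theta_{n+1}}^2\le\norm{P_k\Theta_n}^2-4(1-\delta)\gamma_n\fL_\infty^n(\Theta_n),
\end{equation}
and in particular $\Theta_{n+1}\in K_R$. Almost surely the process starts in $K_R$, and so it never leaves $K_R$. Together with \eqref{eq:cover} this proves item~(i).

\emph{Summability.} By Lemma~\ref{lem:frozen} the function $g$ is a pointwise limit of a sequence of continuous functions, hence Borel measurable. By \eqref{eq:average}, $\Theta_n$ is then a measurable function of $\Theta_0$ and $(X^{j,m})_{j<n,\,m\in\N_0}$. It is thus independent of each $X^{n,m}$, and Tonelli's theorem gives $\E[\fL_\infty^n(\Theta_n)]=\E[\cL(\Theta_n)]$. Summing \eqref{eq:descent} over $n$ for one fixed $k$, we obtain
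\begin{equation}
\label{eq:sum}
  \E\biggl[\sum_{n=0}^\infty\gamma_n\cL(\Theta_n)\biggr]
  =\E\biggl[\sum_{n=0}^\infty\gamma_n\fL_\infty^n(\Theta_n)\biggr]
  \le\frac{R^2}{4(1-\delta)}.
\end{equation}

\emph{Convergence.} The function $(\theta,x)\mapsto\norm{\cN_\infty^{L,\theta}(x)}^2$ is composed of polynomial maps and $\sR_\infty$, so it is Lipschitz continuous on bounded sets. Hence $\cL$ is Lipschitz continuous and bounded on $K_R$. Put $y_n=\cL(\Theta_n)\ge0$. Fix an outcome for which the process stays in $K_R$ and $\sum_n\gamma_ny_n<\infty$; by the above, almost every outcome is of this kind. Proposition~\ref{prop:step}, \eqref{eq:cover}, and \eqref{eq:average} show that $\norm{\Theta_{n+1}-\Theta_n}\le2\sqrt L\,\kappa_R^2R\,\gamma_n$. So there is a constant $C$ with $|y_{n+1}-y_n|\le C\gamma_n$ for all $n$. For $N>n$ it follows that
\begin{equation}
  y_n^2-y_N^2=\sum_{j=n}^{N-1}(y_j^2-y_{j+1}^2)
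  \le\sum_{j=n}^{N-1}2y_j(y_j-y_{j+1})
  \le2C\sum_{j=n}^\infty\gamma_jy_j.
\end{equation}
Since $\sum_j\gamma_j=\infty$ and $\sum_j\gamma_jy_j<\infty$, we have $\liminf_{N\to\infty}y_N=0$. Therefore $y_n^2\le2C\sum_{j\ge n}\gamma_jy_j$, which tends to zero as $n\to\infty$. This proves item~(ii). Item~(iii) follows by dominated convergence, as $\cL$ is bounded on $K_R$.
\end{proof}

\subsection{Comparison of the conditions on the learning rates}

\begin{cor}
\label{cor:sgd}
Assume Setting~\ref{setting}, assume $\sum_{n=0}^\infty\gamma_n=\infty$, let $V$ be given by \eqref{eq:V}, and assume one of the following conditions.
\begin{enumerate}[(a)]
\item For all $n\in\N_0$ inequality \eqref{eq:small} holds almost surely.
\item There exists $\delta\in(0,1)$ such that for all $n\in\N_0$ we have almost surely
\begin{equation}
\label{eq:small2}
  \gamma_nL\ba^2\Bigl[\prod\nolimits_{p=0}^L(\ell_p+1)\Bigr]
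  \bigl(2V(\Theta_0)+4L^2\norm{\xi}^2+1\bigr)^{L-1}\le\delta,
\end{equation}
and, if $L=1$, the random variable $\Theta_0$ is essentially bounded.
\end{enumerate}
Then items (i)--(iii) of Theorem~\ref{thm:main} hold.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Let $c=L+\ba\sqrt{\ell_0}$ and $\rho=\max\{1,\norm{\Theta_0-\theta^\xi}\}$. It suffices to show that $\rho$ is essentially bounded and that there is $\delta\in(0,1)$ with $\gamma_nc^2\rho^{2L-2}\le\delta$ almost surely for all $n$. Theorem~\ref{thm:sgd} then applies with $R$ equal to the essential supremum of $\rho$.

In case (a), $\rho$ is essentially bounded by \eqref{eq:small}, because some $\gamma_n$ is positive. With $B=\max\{\ba,\norm{\xi}\}$ we have $c\le2L\fd B$ and $\rho\le B(\norm{\Theta_0}+1)$. Hence, almost surely,
\begin{equation}
  \gamma_nc^2\rho^{2L-2}\le\tfrac14\gamma_n(4L\fd B)^{2L}(\norm{\Theta_0}+1)^{2L}\le\tfrac14.
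\end{equation}

In case (b), note that the $k$-th weight matrix lies in exactly one block and the $k$-th bias vector in exactly $k$ blocks. Thus, for all $\theta\in\R^{\fd}$,
\begin{equation}
\label{eq:Vblocks}
  V(\theta)+L\norm{\xi}^2=\sum_{k=1}^L\norm{P_k(\theta-\theta^\xi)}^2\ge\norm{\theta-\theta^\xi}^2 .
\end{equation}
This gives $\rho^2\le2\norm{\Theta_0-\theta^\xi}^2+1\le2V(\Theta_0)+4L^2\norm{\xi}^2+1$. Moreover, the Cauchy--Schwarz inequality and the bound $L^2+1\le L2^L$ give
\begin{equation}
  c^2\le\ba^2(L^2+1)(\ell_0+1)\le L\ba^2\prod\nolimits_{p=0}^L(\ell_p+1).
\end{equation}
So \eqref{eq:small2} implies $\gamma_nc^2\rho^{2L-2}\le\delta$ almost surely. For $L\ge2$ this shows that $\rho$ is essentially bounded, again because some $\gamma_n$ is positive. For $L=1$ that was assumed.
\end{proof}

Case (b) is \cite[Theorem~5.11]{HJPRS}, with two points made explicit. First, \eqref{eq:small2} is printed there for $n\in\N$, but the proof there also uses it for $n=0$, through \cite[Corollary~5.10]{HJPRS}. Second, for $L=1$ condition \eqref{eq:small2} does not involve $\Theta_0$, while conclusion~(i) cannot hold unless $\Theta_0$ is essentially bounded, so this has to be assumed. Neither point concerns Theorem~\ref{thm:main}.

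\end{document}
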